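# Stationary Density Estimation for ARCH Models: Counterexamples and an Elementary Proof under Two Added Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hernandez-Bejarano and Zhao (2026) state a $\sqrt n$ functional central limit theorem for a plug-in estimator of the stationary density of a nonparametric ARCH model with normal errors. This paper shows that the statement is false under their assumptions and gives an elementary proof of a corrected version. The estimator, the rate and the Gaussian limit are unchanged. The kernel is taken to be nonnegative and positive at zero, so that the estimator is defined. Two conditions are added, one on the derivatives of the volatility function and one on the tails, and counterexamples show that neither can be dropped. For the ARCH(1) model both hold automatically over the whole original range of bandwidths. The proof splits the remainder exactly into windows of bandwidth length. It uses no uniform convergence rates and no U-statistic theory.

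**JEL Codes:** C14; C22.

**Keywords:** ARCH models; Counterexample; Density estimation; Functional convergence; Nadaraya–Watson estimator.

## 1 Introduction

In the ARCH models of Engle (1982), the variance of each observation depends on the past of the series. The nonparametric model of order one is

$$Z_i=\sigma(Z_{i-1})e_i,\qquad e_i\overset{\text{i.i.d.}}{\sim}N(0,1),\tag{1}$$

where the function $\sigma(\cdot)>0$ is unknown. The ordinary kernel estimator of the stationary density $f_Z$ ignores this structure and converges more slowly than $n^{-1/2}$.

Density estimators that use a model to reach the parametric rate were given by Henderson and Glynn (2001) for Markov chains with known transition density, by Schick and Wefelmeyer (2007) for linear processes, by Zhao (2010) and Truquet (2019) for time series with parametric conditional mean and variance, and by Escanciano and Jacho-Chávez (2012) and Zhao and Hernandez-Bejarano (2026) for nonparametric regression. The result for model (1) is Theorem 1 of Hernandez-Bejarano and Zhao (2026), hereafter HZ. I know of no argument for it other than theirs.

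This paper has two goals. The first is to show that **HZ's theorem cannot be proved as stated, because it is false**. For example, take $\sigma(x)=(1+\frac23x_+^4)^{1/4}$, where $x_+=\max(x,0)$, and the bandwidth $n^{-2/5}$. All of HZ's assumptions hold, yet $\sqrt n$ times the estimation error at zero tends to infinity in probability.

The argument in HZ breaks at their equation (33), which asserts uniform consistency of the variance estimate $\hat\sigma^2$ on a set containing the whole sample. It is attributed to Hansen (2008), whose bound for ratio estimators is divided by the infimum of the design density over the set. That factor matters: if $Z_{i-1}$ has no neighbor within the range of the kernel, then $\hat\sigma^2(Z_{i-1})$ is simply $Z_i^2$.

The second goal is a simple proof of HZ's conclusion under two added conditions, neither of which can be omitted. HZ invoke uniform convergence rates for three different kernel averages. Closely related averages were treated by Delyon and Portier (2016) and Azaïs et al. (2018), using U-statistic decompositions and uniform convergence on sets where the design density is bounded below. The linearization here needs none of these tools and quotes no outside theorem. Only the last step, a central limit theorem for a mixing sequence, uses classical results.

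Several ingredients are not new. The estimator, its influence function and the outline of that last step are due to HZ. Lemma 1 rests on the $L^2$ form of Koksma's inequality [see Zaremba (1968)]. Lemma 2 uses the standard exponential supermartingale method. The use of Jensen's inequality on the smoothing weights in Lemma 3(i) goes back to Stone (1977).

Subsection 2.1 states the corrected theorem and Subsection 2.2 the counterexamples. All proofs are in Appendix A.

## 2 Main results

Let $\phi(z;u)$ be the $N(0,u)$ density, and let $\dot\phi=\partial\phi/\partial u$.

### 2.1 Stationary density estimation for the nonparametric ARCH model

Conditioning on $Z_{i-1}$ in (1) gives

$$f_Z(z)=\mathbb E\,\phi(z;\sigma^2(Z_{i-1})).\tag{2}$$

Given $Z_0,\dots,Z_n$, the estimator of HZ is

$$\hat f_Z(z)=\frac1n\sum_{i=1}^n\phi(z;\hat\sigma^2(Z_{i-1})),\qquad 
\hat\sigma^2(x)=\frac{\sum_{j=1}^nZ_j^2K((x-Z_{j-1})/h_n)}{\sum_{j=1}^nK((x-Z_{j-1})/h_n)}.\tag{3}$$

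**Assumption 1.** (i) $K$ is a symmetric, continuously differentiable probability density with bounded support and $K(0)>0$. (ii) $nh_n^4\to0$ and $\sqrt n\,h_n/(\log n)^2\to\infty$. (iii) $\sigma\in C^2(\mathbb R)$ and $\sigma\ge\sigma_0>0$.

**Assumption 2.** (i) $Z_i$ is measurable with respect to the sigma field $\mathcal F_i$ generated by $\{e_j\}_{j\le i}$. (ii) $\{Z_i\}$ is strictly stationary, its strong mixing coefficients are $O(\rho^k)$ for some $\rho\in(0,1)$, and $\mathbb E|Z_0|^s<\infty$ for some $s>2$.

These are HZ's assumptions, except that they do not state $K\ge0$ and $K(0)>0$. Without these two properties $\hat\sigma^2(Z_{i-1})$ can be negative or $0/0$, and then $\hat f_Z$ is undefined. To state the added conditions, put

$$\Lambda(x)=\sup_{|y-x|\le1}\left\{\left|\frac{\sigma'(y)}{\sigma(y)}\right|+\left|\frac{\sigma''(y)}{\sigma(y)}\right|^{1/2}\right\},\qquad 
T_n=\int_{\mathbb R}\frac{\min\{1,nh_nf_Z(x)\}}{\sigma(x)}\,dx .$$

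**Assumption 3.** (i) $\mathbb E\Lambda(Z_0)^s<\infty$ for some $s>2$. (ii) $T_n\log n=o(\sqrt n\,h_n)$.

Condition (i) holds whenever $\sigma'$ and $\sigma''$ are bounded. Corollary 1 below gives simple sufficient conditions for (ii). As in HZ, let

$$\xi_i(z)=\phi(z;\sigma^2(Z_{i-1}))-f_Z(z)+\dot\phi(z;\sigma^2(Z_{i-1}))\,\sigma^2(Z_{i-1})(e_i^2-1).\tag{4}$$

**Theorem 1.** *Under Assumptions 1, 2 and 3(i),*

$$\sup_{z\in\mathbb R}\Big|\hat f_Z(z)-f_Z(z)-\frac1n\sum_{i=1}^n\xi_i(z)\Big|=O_p\Big(h_n^2+\frac{T_n\log n}{nh_n}\Big).\tag{5}$$

*If Assumption 3(ii) also holds, then for every bounded interval $\mathcal Z$,*

$$\big\{\sqrt n\,[\hat f_Z(z)-f_Z(z)],\ z\in\mathcal Z\big\}\Rightarrow\{G(z),\ z\in\mathcal Z\}\tag{6}$$

*in the uniform norm, where $G$ is a centered Gaussian process with covariance $\Sigma(z,z')=\sum_{k\in\mathbb Z}\mathbb E[\xi_0(z)\xi_k(z')]$.*

The idea behind (5) is as follows. In a window of length about $h_n$ with $m$ expected observations, local sums fluctuate by about $\sqrt m$. Apart from bias, the window's share of the unnormalized remainder is the square of this fluctuation, divided by $m\sigma$. So $m$ cancels, and no lower bound on $f_Z$ is needed. The quantity $T_n/h_n$ counts the occupied windows with weight $1/\sigma$. The logarithm comes from the singularity of $\phi(0;u)$ at $u=0$.

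**Corollary 1.** *Under Assumptions 1 and 2, each of the following implies Assumption 3(ii):*

*(a) $\sigma(x)\ge c|x|$ for some $c>0$ and all $x$;*

*(b) $\mathbb E\exp(c|Z_0|)<\infty$ for some $c>0$, as is the case when $\sigma$ is bounded;*

*(c) $h_n=c_0n^{-\theta}$ and $\mathbb E|Z_0|^s<\infty$ for some $s>1/(1-2\theta)$.*

*In particular, Assumptions 1 and 2 alone imply (6) for the ARCH(1) model $\sigma^2(x)=\alpha_0+\alpha_1x^2$, and for every model with $\sigma$, $\sigma'$ and $\sigma''$ bounded.*

### 2.2 Counterexamples to the original statement

In both propositions, $K$ is any kernel satisfying Assumption 1(i), and $h_n=c_0n^{-\theta}$ with $c_0>0$ and $1/4<\theta<1/2$. These are exactly the power bandwidths that HZ allow.

**Proposition 1.** *Let $\kappa>2$ and $\sigma(x)=(1+bx_+^4)^{1/4}$, where $b^{\kappa/4}\,\mathbb E[(e_0)_+^\kappa]=1$. Then (1) has a solution satisfying Assumptions 1, 2 and 3(i). If $\kappa(1-2\theta)>1$, then Assumption 3(ii) and (6) hold. If $\kappa(1-2\theta)\le1$, then*

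$$\sqrt n\,[\hat f_Z(0)-f_Z(0)]\to+\infty\quad\text{in probability.}$$

Thus HZ's statement fails for every admissible $\theta$, and within this family Assumption 3(ii) is necessary and sufficient. The example in the introduction has $\kappa=4$.

**Proposition 2.** *There is a smooth $\sigma$ with $1\le\sigma^2\le2$ for which Assumptions 1, 2 and 3(ii) hold, but $\sqrt n\,[\hat f_Z(0)-f_Z(0)]\to-\infty$ in probability along a subsequence.*

Hence neither part of Assumption 3 can be deleted. I do not claim that Assumption 3 is necessary for each individual model.

## Appendix

## A Proofs

Assumptions 1 and 2 are in force and $n$ is large. Write $h=h_n$, $f=f_Z$, $v=\sigma^2$, $\hat v=\hat\sigma^2$, and

$$X_i=Z_{i-1},\qquad \eta_i=e_i^2-1,\qquad a_z(x)=v(x)\dot\phi(z;v(x)).$$

Sums run over $1,\dots,n$. The positive constants $c,C$, and those in $O(\cdot)$, are nonrandom and do not depend on $n,t,z$. The event $\Omega_n=\{\min_i|e_i|\ge n^{-2}\}$ has probability tending to one. By scaling,

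$$|u^k\partial_u^k\phi(z;u)|\le Cu^{-1/2},\qquad k=0,1,2.\tag{7}$$

Rescale $K$ and $h$ so that $K$ is supported in $[-1,1]$. Choose $\delta\in(0,1/2)$ with $K\ge c$ on $[-2\delta,2\delta]$. Fix a smooth probability density $\chi$ supported in $[-\delta,\delta]$, and let $\psi=K*\chi$. For $t\in\mathbb R$ write $\chi_t(x)=\chi((x-t)/h)$, and likewise $\psi_t$ and $K_t$. Define

$$R_t(z)=\sum_i\chi_t(X_i)\phi(z;\hat v(X_i))-\sum_i\chi_t(X_i)\phi(z;v(X_i))-\sum_i\psi_t(X_i)a_z(X_i)\eta_i.\tag{8}$$

Since $\chi$ and $\psi$ integrate to one,

$$n[\hat f_Z(z)-f(z)]-\sum_i\xi_i(z)=\frac1h\int_{\mathbb R}R_t(z)\,dt.\tag{9}$$

The three lemmas below bound $R_t$ for one fixed $t$. Let $I=[t-\delta h,t+\delta h]$ and $J=[t-2h,t+2h]$. Let $N_0$ and $N$ count the $X_i$ in $I$ and in $J$, respectively. Put

$$m=nhf(t),\qquad \varepsilon=h\sup_{x\in J}\left\{1+|x|+\left|\frac{\sigma'(x)}{\sigma(x)}\right|+\left|\frac{\sigma''(x)}{\sigma(x)}\right|^{1/2}\right\},\qquad M(x)=\sum_iK_x(X_i)\eta_i .$$

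Call $t$ *regular* if $m\ge1$ and $\varepsilon\le1$. For $g\in C^1(J)$ let $\|g\|^2=\sup_Jg^2+h\int_J(g')^2$. The formula for $\phi$ and the identity (2) show that, for $x\in J$ and $u\ge\sigma_0^2$,

$$\frac{\phi(x;u)}{\phi(t;u)}=\exp\{O(h+h|t|)\},\qquad \frac{f(x)}{f(t)}=\exp\{O(h+h|t|)\}.\tag{10}$$

The first lemma controls all test functions by one random variable. It therefore applies to functions that depend on the data.

**Lemma 1.** *Suppose $m\ge1$ and $h|t|\le1$. There is a random variable $U\ge\|\chi_tM\|$ with $\mathbb EU^2\le C[m+(h+h|t|)^2m^2]$ such that, simultaneously for all $g\in C^1(J)$,*

$$\Big|\sum_{X_i\in J}g(X_i)-\frac mh\int_Jg\Big|+\Big|\sum_{X_i\in J}g(X_i)\eta_i\Big|\le\|g\|\,U.\tag{11}$$

*Proof.* Write $J=[t_-,t_+]$, and for $x\in J$ let

$$A(x)=\sum_i\mathbf 1\{t_-\le X_i\le x\}-\frac mh(x-t_-),\qquad B(x)=\sum_i\mathbf 1\{t_-\le X_i\le x\}\eta_i .$$

Integrating by parts, the two expressions in (11) are $g(t_+)A(t_+)-\int_Jg'A$ and $g(t_+)B(t_+)-\int_Jg'B$. By the Cauchy–Schwarz inequality, (11) holds with

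$$U^2=2A(t_+)^2+2B(t_+)^2+\frac2h\int_J(A^2+B^2)+\|\chi_tM\|^2 .$$

By (10), $p:=\mathbb P(X_i\in J)\le Cm/n$ and $|\mathbb EA(x)|\le C(h+h|t|)m$. The transition density is bounded and the sequence is mixing, so the indicators in $A(x)$ have covariance at most $C\min(ph,\rho^k)$ at lag $k\ge1$. Hence

$$\operatorname{Var}A(x)\le Cn(p+ph\log n+1/n)\le Cm.$$

Both $B(x)$ and $h(\chi_tM)'(x)$ are sums of martingale differences bounded by $C\mathbf 1\{X_i\in J\}|\eta_i|$, so their second moments are at most $Cm$. Finally, $\chi_tM$ vanishes at $t_-$, so $\|\chi_tM\|^2\le5h\int_J[(\chi_tM)']^2$, which has mean at most $Cm$. ∎

The second lemma handles small values of $\hat v$. Let $S=\sum_{X_i\in I}e_i^2$. Put $Q=(N/S)^{1/2}$ if $N_0\ge1$, and $Q=0$ otherwise.

**Lemma 2.** *There is a constant $y_0$ such that, if $h|t|\le1$, then $W=N(Q-y_0)_+$ satisfies $\mathbb E[W\mathbf 1_{\Omega_n}]\le C\log n$.*

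*Proof.* By (10), $\mathbb P(Z_i\in J\mid\mathcal F_{i-1})\le C\,\mathbb P(Z_i\in I\mid\mathcal F_{i-1})$. So for a small constant $\beta\in(0,1/2)$, the function

$$w=\exp(2\beta\mathbf 1_J-\mathbf 1_I)\le1+[\exp(2\beta)-1]\mathbf 1_J-\tfrac12\mathbf 1_I$$

satisfies $\mathbb E[w(Z_i)\mid\mathcal F_{i-1}]\le1$ and $1/3\le w\le3$.

For $y>0$, the variable $L_i=\frac13y\sqrt{2\beta}\exp(-\beta y^2e_i^2)$ has mean at most $1/3$. Let $F_i=w(Z_i)L_i$ if $X_i\in I$, and $F_i=w(Z_i)$ otherwise. In both cases $\mathbb E[F_i\mid\mathcal F_{i-1}]\le1$, so $\mathbb E\prod_iF_i\le1$. Since $\prod_iw(Z_i)\ge\frac19\prod_iw(X_i)$, we have, with $y_0=9/\sqrt{2\beta}$,

$$\prod_iF_i\ge\tfrac19\,(y/y_0)^{N_0}\exp(2\beta N-\beta y^2S).$$

If $Q\ge y\ge y_0$, then $N_0\ge1$ and $y^2S\le N$, so the right side is at least $cyN$. Thus $\mathbb E[N\mathbf 1\{Q\ge y\}]\le C/y$. On $\Omega_n$ we have $Q\le n^{5/2}$, and integrating over $y_0\le y\le n^{5/2}$ gives the result. ∎

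**Lemma 3.** *(i) For all $t$ and $z$, the first sum in (8) lies between $0$ and $C\sum_{X_j\in J}1/|Z_j|$. The other two are at most $C\sum_{X_j\in J}(1+e_j^2)/\sigma(X_j)$ in absolute value.*

*(ii) If $t$ is regular and $V=(U+\varepsilon m)^2/m$, then for all $z$,*

$$-CV\le\sigma(t)R_t(z)\le C(V+W).$$

*Proof.* (i) If $X_i\in I$, then $\hat v(X_i)$ is a convex combination of the $Z_j^2$ with $X_j\in J$, with weights at most $C/N_0$. Jensen's inequality gives $\hat v(X_i)^{-1/2}\le(C/N_0)\sum_{X_j\in J}1/|Z_j|$. Both claims now follow from (7).

(ii) On $J$, the ratio $v/v(t)$ lies between two positive constants, $h|v'|\le C\varepsilon v$, and $h^2|v''|\le C\varepsilon^2v$. By (7), $|a_z(t)|\le C/\sigma(t)$ and $\|a_z-a_z(t)\|\le C\varepsilon/\sigma(t)$. Put $r=\varepsilon+U/m$, so that $V=mr^2$. Taking $g=1$ in (11) gives $N\le4m+U$.

For $x\in I$ let $g_x(y)=K_x(y)[v(y)/v(x)-1]$. Then $\|g_x\|\le C\varepsilon$, and $|h^{-1}\int g_x|\le C\varepsilon^2$ because $K$ is symmetric. Applying (11) to $K_x$ and $g_x$ gives $M(x)=O(mr)$ and

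$$\frac{\hat v(x)}{v(x)}-1=\frac{M(x)+\sum_jg_x(X_j)(1+\eta_j)}{\sum_jK_x(X_j)}=\frac{M(x)+O(mr^2)}{m+O(mr)}.\tag{12}$$

Fix a small constant $r_0>0$, and suppose first that $r\le r_0$. Then (12) equals $M(x)/m+O(r^2)$ and lies in $[-1/2,1/2]$. Taylor's formula and (7) give

$$\phi(z;\hat v(x))-\phi(z;v(x))=a_z(t)\frac{M(x)}m+O\Big(\frac{r^2}{\sigma(t)}\Big).$$

Insert this in (8), and apply (11) to $g=\psi_t\,[a_z-a_z(t)]$. This yields

$$R_t(z)=a_z(t)\Big[\frac1m\sum_i\chi_t(X_i)M(X_i)-\sum_i\psi_t(X_i)\eta_i\Big]+O\Big(\frac V{\sigma(t)}\Big).$$

Since $\psi=K*\chi$, the second sum equals $h^{-1}\int\chi_tM$. By (11) with the random function $g=\chi_tM$, the bracket is at most $U^2/m\le V$ in absolute value.

Suppose now that $r>r_0$. Then $N+U\le CV$, so the last two sums in (8) are $O(V/\sigma(t))$ by (7) and (11). For $X_i\in I$ we have $\hat v(X_i)\ge c\,v(t)S/N$. The first sum in (8) therefore lies between $0$ and $CNQ/\sigma(t)$, and $NQ\le y_0N+W\le CV+W$. ∎

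*Proof of Theorem 1.* Let $D_t=\mathbb E[\mathbf 1_{\Omega_n}\sup_z|R_t(z)|]$. For regular $t$, Lemma 1 gives $\mathbb EV\le C(1+m\varepsilon^2)$. Also, $e_j$ is independent of $X_j$, and $\mathbb E[|e_j|^{-1}\mathbf 1\{|e_j|\ge n^{-2}\}]\le C\log n$. So Lemmas 2 and 3 give

$$D_t\le C\,\frac{\log n+m\varepsilon^2}{\sigma(t)}\ \text{ for regular }t,\qquad D_t\le Cn\log n\int_J\frac f\sigma\ \text{ for all }t.\tag{13}$$

Let $\bar\Lambda(x)=2+|x|+\Lambda(x)$. Then $\varepsilon\le h\bar\Lambda(x)$ for every $x\in J$. By Assumptions 2 and 3(i), $\mathbb E\bar\Lambda(Z_0)^s<\infty$ for some $s>2$. Hence

$$\frac1h\int_{\text{regular}}D_t\,dt\le C\,\frac{T_n\log n}h+Cnh^2\,\mathbb E\bar\Lambda(Z_0)^2 .$$

If $t$ is not regular, then by (10) the window $J$ is contained in $E_n=\{h\bar\Lambda>1\}\cup\{nhf\le C\}$. By Fubini's theorem and Markov's inequality,

$$\frac1h\int_{\text{not regular}}D_t\,dt\le Cn\log n\int_{E_n}\frac f\sigma\le C\Big(nh^s+\frac{T_n}h\Big)\log n .$$

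Since $h^s\log n=o(h^2)$ and $\mathbb P(\Omega_n)\to1$, the identity (9) proves (5).

Under Assumption 3(ii), the bound in (5) is $o_p(n^{-1/2})$. It remains to treat $G_n=n^{-1/2}\sum_i\xi_i$. The following two facts hold for any centered, strictly stationary sequence $\{Y_i\}$ with $\mathbb EY_0^4<\infty$ and geometrically decaying strong mixing coefficients:

- $\mathbb E(n^{-1/2}\sum_iY_i)^2\le C(\mathbb EY_0^4)^{1/2}$, where $C$ depends only on the mixing bound [Davydov (1968)];
- $n^{-1/2}\sum_iY_i\Rightarrow N(0,\sum_{k\in\mathbb Z}\mathbb EY_0Y_k)$ [Ibragimov (1962)].

Here $\xi_i(z)$ is a centered function of $(Z_{i-1},Z_i)$, and $|\xi_i(z)|+|\xi_i'(z)|\le C(1+e_i^2)$. The second fact and the Cramér–Wold device give the finite-dimensional limits. The first gives $\mathbb E[G_n(z)-G_n(z')]^2\le C(z-z')^2$. Together with tightness at one point, this bound implies tightness on compact intervals [Billingsley (1968), Theorem 12.3]. This proves (6). ∎

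*Proof of Corollary 1.* For every $\ell>0$,

$$T_n\le\int_{-\ell}^{\ell}\frac{dx}{\sigma(x)}+\frac{nh}{\sigma_0}\,\mathbb P(|Z_0|>\ell).\tag{14}$$

Take $\ell=n$ in case (a) and $\ell=C\log n$ in case (b). Then $T_n=O(\log n)$, and Assumption 1(ii) gives Assumption 3(ii). In case (c) take $\ell=(nh)^{1/(s+1)}$. Then $T_n/h=O(n^{(1+\theta s)/(s+1)})$, and the exponent is less than $1/2$. The models in the last sentence of the corollary satisfy (a) or (b) and have bounded $\sigma'$ and $\sigma''$. ∎

Both counterexamples use the following observation.

**Lemma 4.** *If $\sigma=1$ on $(-\infty,0]$, then (1) has a causal, strictly stationary solution whose strong mixing coefficients are at most $2^{1-k}$. On $\{X_i\le0\}$, the conditional density of $X_j$ given $\mathcal F_{i-1}$ is at most $2f$ for every $j>i$.*

*Proof.* If $e_j\le0$, then (1) forces $Z_{j+1}=e_{j+1}$. Define $Z_i$ by running (1) from the last such $j<i$. Unless $e_1,\dots,e_{k-1}$ are all positive, $(Z_j)_{j\ge k}$ is determined by $(e_j)_{j\ge1}$. This gives the mixing bound.

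The law of $X_j$ given $X_i=x$ is the same for all $x\le0$. It therefore equals the law of $X_j$ given the event $\{X_i\le0\}$, which has probability $1/2$. ∎

*Proof of Proposition 1.* Take the solution from Lemma 4. The variables $Y_i=\sigma^4(Z_i)$ satisfy $Y_i=1+b(e_i)_+^4Y_{i-1}$.

The Kesten–Goldie theorem [Goldie (1991), Theorem 4.1] contains the following statement. Let $H,Y\ge0$ be independent, with $Y\overset d=1+HY$. Suppose that $\mathbb EH^q=1$ and $\mathbb E[H^q\log^+H]<\infty$ for some $q>0$, and that $\log H$ given $H\ne0$ is nonarithmetic. Then $\mathbb P(Y>y)\sim cy^{-q}$ with $c>0$.

Apply this with $q=\kappa/4$. Conditioning on $e_0$ and using dominated convergence gives $\mathbb P(Z_0>x)\sim c'x^{-\kappa}$ with $c'>0$. By (2), $f$ is even and decreasing on $(0,\infty)$, so $f(x)\le C|x|^{-\kappa-1}$. All moments of order below $\kappa$ are finite, and $\sigma'$ and $\sigma''$ are bounded. Thus Assumptions 1, 2 and 3(i) hold. The case $\kappa(1-2\theta)>1$ follows from Corollary 1(c) and Theorem 1.

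Now let $\kappa(1-2\theta)\le1$, and put $\nu_n=(nh)^{1/(\kappa+1)}/h$. Then $\nu_n\ge c\sqrt n$, and $T_n/h\le C\nu_n$ by (14). The logarithms in (13) come only from $W$ and from the terms $1/|Z_j|$, and neither appears in the lower bounds of Lemma 3. Integrate those lower bounds as in the proof of Theorem 1, keeping the first sum of (8) when $t$ is not regular. Since $\sum_i\xi_i(0)=O_p(\sqrt n)$, this gives

$$n[\hat f_Z(0)-f(0)]\ge\frac1h\int_{\text{not regular}}\sum_i\chi_t(X_i)\phi(0;\hat v(X_i))\,dt-O_p(\nu_n).\tag{15}$$

Fix a large number $\Gamma$ and let $\ell=\Gamma(nh)^{1/(\kappa+1)}$. The constants $C$ below do not depend on $\Gamma$. Call $i$ *marked* if $X_i\le-\ell$ and $Z_i\in[-1,0]$. The number of marked indices has mean $\mu_n\asymp n\ell^{-\kappa}=\Gamma^{-\kappa}\nu_n$. Its variance is $O(\mu_n\log n)$, because the covariances at lag $k$ are at most $C\min(\mu_n/n,2^{-k})$. By Lemma 4, the expected number of pairs $i<j$ with $X_i,X_j\le-\ell/2$ and $|X_i-X_j|\le h$ is at most

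$$n^2\,\mathbb P(Z_0\le-\ell/2)\cdot4hf(\ell/2)\le C\Gamma^{-\kappa-1}\mu_n .$$

Let $\mathcal I$ be the set of marked $i$ with no other $X_j$ within distance $h$ of $X_i$. By the inequalities of Chebyshev and Markov,

$$\mathbb P(|\mathcal I|\ge\mu_n/2)\ge1-C\Gamma^{-\kappa-1}-o(1).$$

For $i\in\mathcal I$ we have $\hat v(X_i)=Z_i^2$. Moreover, every $t$ with $\chi_t(X_i)\ne0$ has $m\le C\Gamma^{-\kappa-1}<1$ and is not regular. So the first term on the right of (15) is at least $(2\pi)^{-1/2}\sum_{i\in\mathcal I}1/|Z_i|$.

Condition on which of $Z_0,\dots,Z_n$ lie in $[-1,0]$ and on the values of all the others. This determines $\mathcal I$. It also determines every $v(Z_j)$, since $v=1$ on $[-1,0]$. The joint density $f(z_0)\prod_j\phi(z_j;v(z_{j-1}))$ then factorizes. So the $Z_i$ with $i\in\mathcal I$ are conditionally i.i.d., with density proportional to $\phi(\cdot\,;1)$ on $[-1,0]$.

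Under this law $1/|Z_i|$ has infinite mean. By the law of large numbers and (15), for every $y>0$,

$$\liminf_{n\to\infty}\mathbb P\big(n[\hat f_Z(0)-f(0)]>y\nu_n\big)\ge1-C\Gamma^{-\kappa-1}.$$

Let $\Gamma\to\infty$ and recall that $\nu_n\ge c\sqrt n$. ∎

*Proof of Proposition 2.* Let $\zeta\not\equiv0$ be smooth and supported in $[-1,1]$, with $0\le\zeta\le1$. Take a large integer $n_0$, let $n_k=\lceil\exp(n_{k-1}^3)\rceil$, and set

$$v(x)=1+\sum_{k\ge1}\zeta\Big(\frac{x-n_{k-1}}{h_{n_k}}\Big).$$

The bumps have disjoint supports in $(0,\infty)$, so $1\le v\le2$. Lemma 4 and Corollary 1(b) give Assumptions 2 and 3(ii).

Take $n=n_k$ and $\tau=n_{k-1}\le(\log n)^{1/3}$. By (2), $f(\tau)\ge c\exp(-\tau^2/2)=n^{-o(1)}$. Hence $m_*=nhf(\tau)$ satisfies $m_*/\sqrt n\to\infty$. Split the integral in (9) at $|t-\tau|=3h$.

With probability tending to one, $\max_i|X_i|\le\log n$, and then $R_t=0$ for $|t|>2\log n$. If $|t|\le2\log n$ and $|t-\tau|>3h$, then $J$ meets only bumps of index less than $k$. These have width at least $c\tau^{-\theta}$, so $\varepsilon\le Ch\log n$. The bounds (13) did not use Assumption 3. Applying the first when $m\ge1$ and the second when $m<1$ gives $D_t\le C(\log n+nh^3\log^2n)$. So the region $|t-\tau|>3h$ contributes

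$$O_p(h^{-1}\log^2n+nh^2\log^3n)=o_p(\sqrt n).$$

For the remaining region, use (11) on the interval $[\tau-5h,\tau+5h]$, for which its proof is unchanged. There $m=m_*$, $U=o_p(m_*)$ and $\|v\|\le C$. Taking $g=K_x$ and $g=K_xv$ shows that

$$\hat v(\tau+hu)=1+(K*\zeta)(u)+o_p(1)\qquad\text{uniformly for }|u|\le4 .$$

The weight $h^{-1}\int_{|t-\tau|\le3h}\chi_t(x)\,dt$ equals one for $|x-\tau|\le2h$ and vanishes for $|x-\tau|\ge4h$. The corresponding weight for $\psi$ vanishes for $|x-\tau|\ge5h$. Both have bounded norm $\|\cdot\|$. One more use of (11) gives

$$\frac1h\int_{|t-\tau|\le3h}R_t(0)\,dt=\frac{m_*}{\sqrt{2\pi}}\int_{\mathbb R}\big[\Phi(K*\zeta)-\Phi(\zeta)\big]\,du+o_p(m_*),$$

where $\Phi(y)=(1+y)^{-1/2}-1$.

The function $\Phi$ is strictly convex, $\zeta$ is not constant, and $K$ is positive near zero. Jensen's inequality therefore gives $\int\Phi(K*\zeta)<\int K*\Phi(\zeta)=\int\Phi(\zeta)$. Since $\sum_i\xi_i(0)=O_p(\sqrt n)$, the identity (9) yields $n[\hat f_Z(0)-f(0)]=-(c+o_p(1))\,m_*$ along $n=n_k$, with $c>0$. As $m_*/\sqrt n\to\infty$, the claim follows. ∎
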